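\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Private Federated Submodel Learning at the Storage Threshold: Logarithmic Cost with Single-Round Reading and Long Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private federated submodel learning, users read and update one of $M$ submodels kept in $N$ non-colluding databases, none of which may learn the index, the update or the model. Database $n$ has room for a fraction $\mu(n)$ of the model. The schemes of Vithana and Ulukus have a cost independent of $M$, but need the model to fit outside the three largest databases. We bound the optimal total cost over all schemes, linear or not, with single-round reading and arbitrarily long submodels. Let $1+\sigma>1$ be the storage outside the largest database, and $1+\kappa$ the storage outside the two largest. For fixed $N$ and $M>3/\sigma$, we determine the optimal cost up to a constant factor. For large $M$, it is $\Theta(\log(2+1/\kappa))$ if $\kappa>0$, $\Theta(\log M)$ if $\kappa=0$, and $\gamma M+O(\log M)$ with an explicit $\gamma>0$ if $\kappa<0$. For equal databases, the threshold is $\mu=1/(N-2)$. We also show that if $M\to\infty$, and then $\sigma\to0$ with $\kappa/\sigma^2\to\infty$, the optimal cost is $(1+o(1))/\sigma$, whereas the earlier schemes cost at least $4/\sigma$.
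\end{abstract}

\section{Introduction}

Federated submodel learning (FSL) \cite{niu} lets each user train only the part of a model that concerns its own data. The identity of that part and the update made to it are both sensitive. They can be hidden information-theoretically by spreading the model over non-colluding databases \cite{kim,jia,pruw}. The resulting problem is called private read-update-write (PRUW). Its reading phase is a form of private information retrieval (PIR) \cite{sun}.

Vithana and Ulukus \cite{homog,source} studied PRUW when database $n$ can hold only a fraction $\mu(n)$ of the model. They divide the model among $(K,R)$ MDS codes and run an optimized form of the scheme of Jia and Jafar \cite{jia} on each part. These codes require $R-K\geq3$, so equal databases must have $\mu\geq1/(N-3)$. No converse is given in \cite{source}. It is therefore natural to ask what happens below this range, and how much of the cost within it is necessary.

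In this work, we keep the single-round reading of \cite{source} and allow the submodels to be arbitrarily long. For a fixed number of databases, we find the order of the optimal cost for all heterogeneous constraints under which the storage outside the largest database exceeds the model by more than three submodels. There is a sharp threshold, at which the storage outside the two largest databases equals the model. As the number of submodels grows, the cost is bounded above the threshold, logarithmic on it, and linear below it. We also find the leading constant in a regime of scarce storage. For example, at $\mu=1/(N-3)$ and with many submodels, the optimum is $N/2+O(N^{2/3})$, while \cite{source} achieves $2N$.

The main difficulty is the logarithmic upper bound. Near the threshold, old versions of a submodel must be erased promptly, at places that the databases cannot associate with it. This suggests keeping the places secret. However, a user who has only one round cannot look them up before reading. We resolve this by splitting the data into two halves with a random linear map. The coefficients needed to read from or erase in either half alone look random. We apply almost all such maps at once, to different parts of the submodels, and shuffle the two halves independently. All the coefficients can then be made public with no leakage.

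Logs and periodically rebuilt tables come from oblivious RAM \cite{goldreich}, including its write-only version \cite{roche}. Oblivious RAM with small space overhead is studied in \cite{onodera}, with adaptive access. For one round, \cite{cash} proves a square-root lower bound in an uncoded model, which differs from ours. Our shuffling step draws on the split-and-mix idea of \cite{ishai} and on amortization over very long messages \cite{cadambe,applebaum}. On the converse side, we adapt the cut-set bound of Tian \cite{tian} and the information transfer method \cite{patrascu,larsen}. Storage and download in PIR are traded off in \cite{chan} for a class of linear schemes, in \cite{banawan} for heterogeneous uncoded storage, and in \cite{guo} for general codes. To our knowledge, no published work gives matching bounds on the total cost of storage constrained PRUW.

\section{Problem Formulation}

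The model $W=(W_1,\dotsc,W_M)$ consists of $M$ submodels in $\mathbb{F}_q^L$. There are $N\geq2$ databases, which do not communicate with each other. They are numbered so that $1\geq\mu(1)\geq\dots\geq\mu(N)>0$. With entropies in $q$-ary units, the content of database $n$ satisfies
\begin{align}
H(S_n^{[t]})\leq\mu(n)ML,\quad t\geq0.
\end{align}
The initial contents are a randomized encoding of $W^{[0]}$.

At each time $t\geq1$, a new user arrives with an index $\theta^{[t]}$. It generates queries $Q_n^{[t]}$ from $t$, $\theta^{[t]}$ and fresh randomness. Database $n$ returns an answer $A_n^{[t]}$, which is a function of $S_n^{[t-1]}$ and $Q_n^{[t]}$. The user then forms an update $\Delta^{[t]}$ and sends messages $U_n^{[t]}$, which may depend on everything it knows, including the answers. The new content $S_n^{[t]}$ is a function of $(S_n^{[t-1]},Q_n^{[t]},U_n^{[t]})$. This is the setting of \cite{source}, with the dependencies spelled out as in \cite[Sec.~II]{jia}. All random variables take finitely many values.

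\emph{Privacy and security:} For all $n$ and $t$, the distribution of $(S_n^{[0:t]},Q_n^{[1:t]},U_n^{[1:t]})$ is the same for all values of the inputs $(W^{[0]},\theta^{[1:t]},\Delta^{[1:t]})$.\footnote{This imposes the three privacy and security conditions of \cite{source} jointly. Since $W^{[0:t]}$ determines the updates and the index of every nonzero update, the security condition of \cite{source} already implies it for inputs with nonzero updates.}

\emph{Correctness in the reading phase:} $W_{\theta^{[t]}}^{[t-1]}$ is determined by $(\theta^{[t]},Q_{1:N}^{[t]},A_{1:N}^{[t]})$.

\emph{Correctness in the writing phase:} The model $W^{[t]}$ is $W^{[t-1]}$ with $\Delta^{[t]}$ added to submodel $\theta^{[t]}$.

Message lengths depend only on $n$ and $t$. A scheme has reading cost $C_R$ and writing cost $C_W$ if every user receives at most $C_RL$ symbols and sends at most $C_WL$ symbols, queries included. We denote by $C^*(M)$ the infimum of $C_R+C_W$ over all schemes and all $L$.

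\section{Main Result}

Let $[x]^+=\max\{x,0\}$ and $\bar\mu(n)=\min\{\mu(n),\mu(2)\}$, and define
\begin{align}
\sigma=\sum_{n\geq2}\mu(n)-1,\qquad \kappa=\sum_{n\geq3}\mu(n)-1,\qquad \gamma=\sum_{n=1}^N[\bar\mu(n)-\sigma]^+.
\end{align}
Since $\kappa=\sigma-\mu(2)$, we have $\gamma>0$ exactly when $\kappa<0$. No scheme exists if $\sigma<0$ (Lemma~\ref{cut}). Let $\bar M=\min\{M,1/\kappa\}$ if $\kappa>0$, and $\bar M=M$ otherwise. In both theorems, $c$ is an absolute constant.

\begin{theorem}\label{thm1}
For all storage constraints with $\sigma>0$ and all $M>3/\sigma$,
\begin{align}
\max\left\{1,\ \gamma M,\ \tfrac12\log_2\bar M-2\right\}\leq C^*(M)\leq\gamma M+cN\log_2(2+\bar M).
\end{align}
Thus, $C^*(M)=\Theta(\gamma M+\log(2+\bar M))$, with constants that depend only on $N$.
\end{theorem}

\begin{theorem}\label{thm2}
For all storage constraints with $\kappa>0$ and $\sigma\leq1$,
\begin{align}
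1+\frac1\sigma\leq\liminf_{M\to\infty}C^*(M)\leq\limsup_{M\to\infty}C^*(M)\leq\frac1\sigma+c\left(\sigma^{-2/3}+\kappa^{-1/2}\right).
\end{align}
\end{theorem}

\begin{remark}
As $M$ grows, the constraints $(1,1,0.6,0.3,0.2)$ allow bounded cost. The constraints $(1,1,0.6,0.3,0.1)$ have optimal cost $\Theta(\log M)$, and $(1,1,0.5,0.3,0.1)$ have optimal cost $0.2M+O(\log M)$. No mixture of the codes of \cite{source} fits in any of the three systems; see Section~\ref{compare}.
\end{remark}

\begin{remark}
For equal databases, $\kappa=(N-2)\mu-1$, so the cost is bounded in $M$ if and only if $\mu>1/(N-2)$. Now let $\mu=1/(N-1-y)$ for a fixed real $y>1$. As $M\to\infty$ and then $N\to\infty$, Theorem~\ref{thm2} gives an optimal cost of $N/y+O(N^{2/3})$. The $(N-1-y,N)$ code of \cite{source} costs $4N/y$ for even $y\geq2$. In this limit, that cost can be reduced by a factor of four and by no more.
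\end{remark}

\begin{remark}
The lower bounds hold for every $L$. The upper bounds use extremely large $L$, and uploads that depend on the answers.
\end{remark}

\section{Proposed Scheme: Arbitrary Storage Constraints}\label{general}

This section proves the upper bound in Theorem~\ref{thm1}. We regard the submodels as vectors over an extension field $\mathbb{F}$ of $\mathbb{F}_q$, of size $\rho>\max\{M,N\}$. The length $L$ is chosen last. It is large, and divisible by all the integers needed below.

\subsection{Storage Mechanism}\label{mechanism}

For $a>0$, let $\nu_n=a\bar\mu(n)$ and
\begin{align}
\sigma_a=\sum_{n\geq2}\nu_n-1=a(1+\sigma)-1,\qquad P_a=\sum_{n=1}^N\nu_n,\qquad\gamma_a=\sum_{n=1}^N[\nu_n-\sigma_a]^+.
\end{align}
We use only values of $a$ with $0<\sigma_a\leq1$. Then $P_a=1+\sigma_a+\nu_1\leq4$, because $\nu_1=\nu_2\leq1+\sigma_a$. Also, $\gamma_a=0$ whenever $a(1+\kappa)\geq1$.

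We may assume that the $\nu_n$ are rational. Otherwise we approximate them from below, keeping $\nu_1=\nu_2$ largest. This changes the bounds below by an arbitrarily small amount.

\begin{lemma}\label{format}
There is a randomized linear encoding of vectors, called format $a$, with the following properties.
\begin{enumerate}
\item The share of database $n$ has $\nu_n$ symbols per encoded symbol, and is uniformly distributed for every encoded vector. The $N$ shares determine the vector.
\item Let $X$ be a list of stored vectors of equal length, $\Gamma$ a public matrix, and $e$ a secret coefficient vector. Then $e^T\Gamma X$ can be retrieved with queries that are generated from $e$ alone and are uniform at each database. The download is at most $\min\{4N,P_a^2/\sigma_a\}$ symbols per retrieved symbol, plus $\gamma_a$ symbols per stored symbol. The latter, called loose symbols, are the same for all retrievals.
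\end{enumerate}
\end{lemma}

\begin{Proof}
Choose $\ell$ so that all $\nu_n\ell$ are integers, and give database $n$ a set of $\nu_n\ell$ coordinates. List $\min\{\nu_n,\sigma_a\}\ell$ of them, one database after another, and deal the list cyclically into $\sigma_a\ell$ groups. The unlisted coordinates are loose.

No group contains two coordinates of one database. The list has at least $2\sigma_a\ell$ entries: either $\nu_1=\nu_2\geq\sigma_a$, or it contains all $P_a\ell\geq2\sigma_a\ell$ coordinates. Hence, each group has a size $R$ with $2\leq R\leq\min\{N,\lceil P_a/\sigma_a\rceil\}$.

Let $\mathcal{C}$ be the code in which every group sums to zero. It has dimension $(1+\nu_1)\ell$, and its projection to the coordinates of any one database is onto. Choose $\nu_1\ell$ codewords in turn, so that each one raises the rank of the projection at every database where this rank is not yet full. Each choice must avoid at most $N$ proper subspaces, which is possible since $\rho>N$. Their span $\mathcal{Z}$ has dimension $\nu_1\ell$ and projects onto each database. Identify $\mathbb{F}^\ell$ with a complement of $\mathcal{Z}$ in $\mathcal{C}$, and encode each $\ell$ symbols by adding a fresh uniform element of $\mathcal{Z}$. This gives the first property.

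Retrieval is coded PIR on each parity check, as in \cite{tajeddine}. For each $n'\in\{1,\dotsc,N\}$, draw an independent uniform vector $z_{n'}$. Send $z_{n'}+e$ to database $n'$ and $z_{n'}$ to the others. Each database multiplies this vector by $\Gamma$ and combines its shares with the resulting coefficients. In a group that contains a coordinate of database $n'$, the $R$ results sum to that coordinate of the encoding of $e^T\Gamma X$. Doing this for $R-1$ members recovers the whole group. The download is at most $P_a\ell\min\{N,P_a/\sigma_a\}$ symbols. The user computes the remaining coordinates from the loose symbols.
\end{Proof}

Our schemes use only the following operations. Their number and sizes depend only on $t$.
\begin{enumerate}
\item A user uploads a freshly encoded vector, or downloads a stored one.
\item The databases erase stored vectors, or apply a public linear map to vectors of the same format and length.
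\item A user makes a \emph{lookup}, which is a retrieval with $e$ equal to the unit vector $e_\theta$. Its coefficients are row $\theta$ of a public matrix held by the databases.
\item A user \emph{deposits} the queries of a retrieval of its choice at the databases. The next user receives the answers.
\item A user downloads and rewrites \emph{control data}, whose size does not depend on $L$. The secret part is freshly split into two additive shares for databases 1 and 2. The \emph{published} part is sent to all databases.
\end{enumerate}

All downloads fit in one reading phase, since the queries of a user depend only on its index. Apart from the published data, everything that a database receives is made uniform by fresh randomness. \emph{A scheme is therefore private and secure if the distribution of its published data does not depend on the inputs.}

As $L\to\infty$, queries and control data have vanishing cost, and they fit in any storage constraint that the encoded vectors meet strictly. We may also average costs over time. If the schedule has period $T$, we cut each submodel into $T$ parts and run independent copies of the scheme with the $T$ different phases. Every user then pays the average.

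\subsection{Publishing Coefficients Privately}

Let $\Omega$ be a finite set of \emph{keys}. A secret sequence $z=(z_0,\dotsc,z_\tau)$, from a given set of admissible sequences, becomes known one entry at a time. Each key $\omega$ has a \emph{transcript} $(y_0,\dotsc,y_\tau)$ in a finite set $\mathcal{Y}=\mathcal{Y}_0\times\dots\times\mathcal{Y}_\tau$, where $y_j$ is a function of $(\omega,z_0,\dotsc,z_j)$.

\begin{lemma}\label{mix}
Suppose that, for every admissible $z$, each element of $\mathcal{Y}$ is the transcript of at most $g$ keys. Then the keys can be placed secretly in distinct slots among $g|\mathcal{Y}|$ slots, before $z$ is known. At each step $j$, an element of $\mathcal{Y}_j$ can be published for every slot, so that the slot of each key shows its transcript and the distribution of the published data does not depend on $z$.
\end{lemma}

\begin{Proof}
Add spare keys to bring the total to $g|\mathcal{Y}|$, and place all keys by a uniformly random bijection. Let $g_j=g\prod_{i>j}|\mathcal{Y}_i|$. We give transcripts to the spare keys so that, after step $j$, each prefix $(y_0,\dotsc,y_j)$ belongs to exactly $g_j$ keys.

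Consider the $g_{j-1}=g_j|\mathcal{Y}_j|$ keys with a given prefix before step $j$. Summing the hypothesis over all continuations shows that at most $g_j$ of the real keys among them continue with any given $y_j$. Assign values to the spare keys among them, by a fixed rule that ignores the bijection, to make every count equal to $g_j$.

At the end, each element of $\mathcal{Y}$ occurs exactly $g$ times, whatever $z$ is. The published array is a uniformly random arrangement of this fixed multiset.
\end{Proof}

To apply the lemma, we cut each vector into $|\Omega|$ equal parts, one per key. Data derived from a part are stored in the slot of its key, and spare slots hold encoded zeros. The bijection is secret control data.

Each application uses a fresh independent bijection, and its sequence $z$ is a function of the users' indices. Hence, the arrays from all applications are \emph{jointly} independent of the inputs. This holds even when two applications use the same keys and the two transcripts of one key would together reveal $z$.

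\subsection{Logs and Tables}

\subsubsection{The Log}

A log holds up to $b$ updates $\Delta_1,\Delta_2,\dotsc$ with secret indices $\theta_1,\theta_2,\dotsc$. The keys are all matrices $Z\in\mathbb{F}^{M\times b}$, with columns $Z_j$. We store two copies of the updates, each under its own application of Lemma~\ref{mix}. When entry $j$ is appended, the first copy publishes $Z_j$ and the second publishes $Z_j+e_{\theta_j}$. In each copy, keys and transcripts are in bijection, so there are no spare slots.

In every slot, a user looks up the combination of entries given by row $\theta$ of the published matrix. For each key, it subtracts the first result from the second. This gives $\sum_{j:\theta_j=\theta}\Delta_j$. Measured in submodels, the log occupies at most $2b$, an append uploads $2$, and a read retrieves $2$.

\subsubsection{Tables with Private Deletion}

\begin{lemma}\label{table}
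Fix a finite set of labels and $\varepsilon>0$, and let $\rho$ be large enough. Then any $d$ vectors of equal length, called pieces, with secret distinct labels can be kept in a table that supports up to $\lfloor d/2\rfloor$ deletions of secretly chosen pieces, as follows.
\begin{enumerate}
\item After $j$ deletions, the table occupies at most $(1+\varepsilon)(d-j)$ pieces.
\item A remaining piece is obtained from the control data and retrievals of total size at most $2(1+\varepsilon)$ pieces. Their coefficients are a public function of its label.
\item A deletion downloads and uploads at most $1+\varepsilon$ pieces each. One user can make several deletions.
\item The published data are independent of the labels and of the choice of deleted pieces.
\end{enumerate}
\end{lemma}

\begin{Proof}
Assign distinct points $x_u\in\mathbb{F}$ to the labels $u$. Identify polynomials of degree less than $d$ with their coefficient vectors. Let $\tau=\lfloor d/2\rfloor$ and $k=d-\tau$. Suppose that the table has label set $I$, and that $u_1,\dotsc,u_\tau$ are deleted in this order. Let $\Lambda$ be the $d\times\tau$ matrix whose $j$th column is the polynomial equal to $1$ at $x_{u_j}$ and to $0$ at the points of the other labels in $I$. It has rank $\tau$.

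\emph{Keys:} For a $d\times d$ matrix $G$, let $D=G\Lambda$. Let $D_1$ be its first $k$ rows and $D_2$ its last $\tau$ rows. Call $G$ a key if it is invertible and, for every possible $\Lambda$, the matrix $D_2$ is invertible and the leading principal minors of $D_1$ of orders $1,\dotsc,\tau$ are nonzero.

Each condition says that a polynomial of degree at most $d$ in the entries of $G$ does not vanish. These polynomials are nonzero since $\Lambda$ has rank $\tau$, and their number does not depend on $\rho$. By the Schwartz--Zippel lemma, there are at least $\rho^{d^2}/(1+\varepsilon)$ keys when $\rho$ is large.

For a key $G$, write $G^{-1}=[E_1\ E_2]$, where $E_1$ has $k$ columns. Then
\begin{align}\label{split}
E_1D_1+E_2D_2=\Lambda.
\end{align}
By LU decomposition, there is a unique invertible upper triangular matrix $\Xi$ for which the top $\tau\times\tau$ block of $D\Xi$ is lower triangular with unit diagonal. Column $j$ of $\Xi$ depends only on the first $j$ columns of $D_1$.

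\emph{Published data:} The table has two halves, each under its own application of Lemma~\ref{mix}, with $z=(I,u_1,\dotsc,u_\tau)$. The first half publishes $E_1$, and then one column of $D_1$ per deletion. The second half publishes $E_2$, and then one column of $D_2\Xi$ per deletion. We count the keys with a given transcript, for fixed $\Lambda$.

The first half has $\rho^{dk+k\tau}$ possible transcripts. Given one, each choice of $D_2$ determines $E_2$ by \eqref{split}. We can take $g=\rho^{\tau^2}$.

The second half has $\rho^{d\tau+\tau^2}$ possible transcripts. Given one, each of the at most $\rho^{k\tau}$ choices of $D_1$ determines $\Xi$, and hence $D_2$. Since $D_1$ has rank $\tau$, equation \eqref{split} then has $\rho^{d(k-\tau)}$ solutions $E_1$. We can take $g=\rho^{k\tau+d(k-\tau)}$.

In both halves, $g|\mathcal{Y}|=\rho^{d^2}$. Thus, there are at most $1+\varepsilon$ slots per key, and the fourth property holds.

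\emph{Storage and reading:} For each key $G$, take the corresponding part of each piece. Let $f$ be the polynomial of degree less than $d$, with vector coefficients, whose value at $x_u$ is the part of piece $u$ for all $u\in I$. Let $X=Gf$. Store its first $k$ entries $X^{(1)}$ in the first half and the other entries $X^{(2)}$ in the second half. With $v_u=(1,x_u,\dotsc,x_u^{d-1})$,
\begin{align}\label{readtable}
f(x_u)=v_uE_1X^{(1)}+v_uE_2X^{(2)}.
\end{align}
Each term is one retrieval from one slot, with coefficients determined by $u$ and the data published for that slot. The user makes this retrieval in every slot, and pairs the results using the control data. This gives the second property.

\emph{Deletion:} We maintain two invariants. After $j$ deletions, the first $j$ entries of $X$ are zero and are not stored, and the right side of \eqref{readtable} is correct for all remaining labels.

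At deletion $j$, subtract from $X$ its entry $X_j$ times column $j$ of $D\Xi$. This keeps the first $j-1$ entries zero and makes entry $j$ zero. It changes $G^{-1}X$ by a combination of the first $j$ columns of $\Lambda$, which vanish at all remaining labels. So both invariants are preserved.

The databases can make this change in the first half from the published $D_1$. A slot in which the required column is undefined is spare, and nothing is subtracted there. For the second half, the user downloads $X_j$ from every slot of the first half, and uploads it freshly encoded to the matching slot of the second half. The databases multiply it by the published column and subtract. For consecutive deletions, the user downloads the corresponding entries together and computes the successive multipliers itself. This gives the first and third properties.
\end{Proof}

\subsection{General PRUW Scheme}

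Let
\begin{align}
b=\max\left\{1,\left\lfloor\frac{\min\{\kappa,1\}M}{3}\right\rfloor\right\},\qquad J=\left\lceil\frac Mb\right\rceil,\qquad a=\min\left\{\frac{M}{M+3b},\frac2{1+\sigma}\right\}.
\end{align}
Either $b=1$ or $3b\leq\kappa M$. In both cases $3b<\sigma M$, so $0<\sigma_a\leq1$. We use format $a$ throughout, with $\varepsilon=1/(2M)$. Each submodel is cut into $\lambda=J!$ pieces. Let $h_J=\sum_{i=1}^J1/i$. Since $J\leq M$, and $J\leq1+6/\min\{\kappa,1\}$ when $\kappa>0$, we have $h_J=O(\log(2+\bar M))$.

\emph{Storage:} There are $J$ tables and one log. The log holds the latest updates, and the tables hold the model as it was before these updates. The secret control data include a list of the $M$ indices. The index in position $r$ has \emph{class} $\lceil r/b\rceil$.

A submodel $m$ of class $j$ has $\lambda/j$ pieces in each of the tables $1,\dotsc,j$, under the labels $(m,1),\dotsc,(m,\lambda/j)$. It has no pieces in the other tables. The control data record which piece is under each label. The number $d_i$ of pieces in table $i$ does not depend on the order of the list, and
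\begin{align}
\sum_{i=1}^Jd_i=\lambda M,\qquad d_1\leq\lambda bh_J.
\end{align}
Initially, the tables are freshly built from $W^{[0]}$. The log holds as many zero updates as the phase requires, and any queries due are deposited.

\emph{Reading phase:} In each table $i$, the user looks up the labels $(\theta,1),\dotsc,(\theta,\lambda/i)$. These include all labels of submodel $\theta$ in that table, whatever its class is. With the control data, the user discards the results for absent labels and assembles the submodel. It then adds the result from the log.

\emph{Writing phase:} The user appends its update to the log. If it finds the log full, it first reorganizes the tables as follows and starts a new log.
\begin{enumerate}
\item Move the at most $b$ logged indices to the front of the list, keeping the order of the others.
\item Rename table $i$ as table $i+1$. Remove pieces from it until it has exactly the labels that the new list prescribes. The old table $J$ is emptied.
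\item Add the logged updates to the removed pieces, and build a new table $1$ from all the removed pieces.
\end{enumerate}

Step 2 needs no insertions. Indeed, a submodel that must appear in table $i+1$ has a new class $j'\geq i+1\geq2$. It was not logged, so its old class $j$ is $j'-1$ or $j'$. Hence $j\geq i$, and it had $\lambda/j\geq\lambda/j'$ pieces in table $i$.

A submodel of new class $j'$ keeps $(j'-1)\lambda/j'$ pieces in the old tables. So exactly $\lambda/j'$ of its pieces are removed, as the new table $1$ requires. In particular, all pieces of a logged submodel are removed, and its updates can be applied in step 3.

Step 2 removes $d_i-d_{i+1}$ pieces from table $i$, where $d_{J+1}=0$. If $d_{i+1}=0$ or $\lfloor\log_2d_{i+1}\rfloor<\lfloor\log_2d_i\rfloor$, the user downloads the whole table and builds a fresh one from the remaining pieces. Otherwise, it uses the deletions of Lemma~\ref{table}. Under this rule, every table has fewer than half of its initial pieces deleted.

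The user also downloads the log, and obtains the values of the deleted pieces through deposited retrievals. The previous user, who filled the log, knew their labels and deposited the queries.

\emph{Privacy and security:} The sizes and times of all operations are fixed in advance. All published data come from applications of Lemma~\ref{mix}. By Section~\ref{mechanism}, the scheme is private and secure.

\emph{Storage constraint:} The tables and the log occupy at most $(1+\varepsilon)M+2b<M+3b$ submodels. Database $n$ therefore holds fewer than $a\bar\mu(n)(M+3b)L\leq\mu(n)ML$ encoded symbols.

\emph{Total cost:} The lookups retrieve at most $2(1+\varepsilon)h_J+2$ submodels, at a cost of at most $4N$ each. A reorganization removes $d_1$ pieces and builds a table of $d_1$ pieces. The tables that it downloads in full have distinct values of $\lfloor\log_2d_i\rfloor$, so they hold at most $4d_1$ pieces in all. It therefore costs $O(Nbh_J)$, once every $b$ users. The average cost of these operations is $O(Nh_J)$.

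It remains to count the loose symbols. If $a=2/(1+\sigma)$, then $\sigma_a=1\geq\nu_n$ and there are none. Otherwise, their cost is at most
\begin{align}
(M+3b)\gamma_a=\sum_{n=1}^N\left[(\bar\mu(n)-\sigma)M+3b\right]^+.
\end{align}
This is zero if $3b\leq\kappa M$, and at most $\gamma M+3N$ if $b=1$. The upper bound in Theorem~\ref{thm1} follows.

\subsection{Example}

To illustrate the reorganization, take three submodels $A,B,C$, listed in this order, with $b=1$ and $\lambda=6$. The entries below count pieces.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
table & contents & removed if $A$ is updated & removed if $C$ is updated\\
\hline
1 & $6A,\ 3B,\ 2C$ & $6A$ & $3A,\ 1B,\ 2C$\\
2 & $3B,\ 2C$ & $3B$ & $1B,\ 2C$\\
3 & $2C$ & $2C$ & $2C$\\
\hline
\end{tabular}
\end{center}
The new first table contains $6A,3B,2C$ in one case and $6C,3A,2B$ in the other. In both cases, the databases see the tables shrink by $6$, $3$ and $2$ pieces, and a table of $11$ pieces arrive.

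\section{Proposed Scheme: Scarce Storage}

This section proves the upper bound in Theorem~\ref{thm2}. When $\sigma$ is small, a retrieval in a format with $a$ close to $1$ is expensive. We arrange for each user to retrieve only one submodel's worth of data in such a format. Let
\begin{align}
w=\left\lceil6\max\{\sigma^{-2/3},\kappa^{-1/2}\}\right\rceil,\qquad\eta=\frac9{w^2}\leq\frac14\min\{\sigma^{4/3},\kappa\}.
\end{align}
For $M\geq w^2$, let $b=\lfloor M/w^2\rfloor$ and $k=wb$. We use the formats $a_0=1-\eta$ and $a_1=\min\{1+1/w,\,2/(1+\sigma)\}$. They satisfy
\begin{align}
\frac\sigma2\leq\sigma-2\eta\leq\sigma_{a_0}\leq1,\qquad\frac1w\leq\sigma_{a_1}\leq1.
\end{align}
Neither has loose symbols, since $a_1(1+\kappa)\geq a_0(1+\kappa)\geq1$.

\emph{Storage:} Let $\Phi$ be a $k\times M$ Vandermonde matrix with distinct points. The keys are all right inverses $\Gamma$ of $\Phi$. For the part $W$ of the model that belongs to key $\Gamma$, write
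\begin{align}\label{syndrome}
W=B+\Gamma Y,\qquad Y=\Phi W,\qquad\Phi B=0.
\end{align}
Store the $M-k$ coordinates of $B$ in a public basis of $\ker\Phi$, in format $a_0$. Store the $k$ entries of $Y$, and a log of $b$ entries, in format $a_1$. The storage constraints hold because
\begin{align}
(1-\eta)(M-k)+\left(1+\frac1w\right)(k+2b)\leq M-\frac{\eta M}2+4b<M.
\end{align}

The vectors $Y$ are stored in a fixed order of the keys, so $\Gamma$ is public for each of them. The vectors $B$ are stored under Lemma~\ref{mix}. The secret sequence is a list of distinct indices $m_1,\dotsc,m_k$, and the transcript is
\begin{align}
y_j=e_{m_j}-\Gamma\Phi e_{m_j}\in\ker\Phi,\quad j=1,\dotsc,k.
\end{align}
Any $k$ columns of $\Phi$ form a basis. Hence, keys correspond bijectively to transcripts in $(\ker\Phi)^k$, and there are no spare slots.

\emph{Reading phase:} The user looks up entry $\theta$ of every $B$ and of every $\Gamma Y$, and reads the log. By \eqref{syndrome}, these give the current $W_\theta$. The first lookup costs at most
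\begin{align}
\frac{P_{a_0}^2}{\sigma_{a_0}}\leq\frac{(1+2\sigma)^2}{\sigma-2\eta}\leq\frac1\sigma+O\left(1+\frac{\eta}{\sigma^2}\right)=\frac1\sigma+O(\sigma^{-2/3}).
\end{align}
The other lookups cost $O(w)$.

\emph{Writing phase:} The user appends its update to the log. If it finds the log full, it first downloads and empties it as follows. It extends the secret list by exactly $b$ new indices, so that the list contains all logged indices, and publishes their $y_j$. For every listed index $m_j$, it uploads the sum of the logged updates to $m_j$, which may be zero. The databases add $y_j$ times this sum to $B$. The user also uploads the change of $Y$. These steps preserve \eqref{syndrome} and cost $O(k)$.

At every $w$th full log, the user instead downloads everything and stores the current model afresh, with a new bijection and an empty list. This costs $O(M)$, and keeps the list shorter than $k$.

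Privacy and security follow as before. The writing operations have average cost $O(k/b+M/k)=O(w)$. The total is $1/\sigma+O(\sigma^{-2/3}+\kappa^{-1/2})$, as claimed.

\subsection{Comparison with Other Schemes}\label{compare}

Suppose that fractions $x_j$ of the model are stored with $(K_j,R_j)$ codes of \cite{source}, where $R_j-K_j\geq3$. Code $j$ occupies $x_j/K_j$ in each of $R_j$ databases. Thus,
\begin{align}
\sum_{n\geq4}\mu(n)\geq\sum_jx_j\frac{R_j-3}{K_j}\geq1,
\end{align}
so the model must fit outside the three largest databases.

Let $s_j=(R_j-K_j-1)/K_j$. Counting the storage outside database 1 gives $\sum_jx_js_j\leq\sigma$. By \cite[Thm.~1]{source}, code $j$ costs at least $4R_j/(R_j-K_j-1)\geq4(1+1/s_j)$ for either parity of $R_j-K_j$. By convexity, every such mixture costs at least $4(1+1/\sigma)$.

If the mixture fills the databases, as in \cite{source}, then $\mu(2)\leq\sum_jx_j/K_j\leq\sigma/2$, so $\kappa\geq\sigma/2$. For all such constraints with $\sigma\leq1$, Theorem~\ref{thm2} gives an optimal cost of $(1+O(\sigma^{1/3}))/\sigma$ as $M\to\infty$.

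\section{Converse}

Here the initial model and the updates are independent and uniform, and the index sequence is fixed but arbitrary. We write $S_{-n}$ for the contents of all databases other than $n$. The following lemmas hold for every scheme and are proved in the Appendix.

\begin{lemma}\label{cut}
For all $t$ and $n$,
\begin{align}\label{cuteq}
H(W^{[t]}|S_{-n}^{[t]})\leq H(A_n^{[t+1]}|Q_n^{[t+1]}).
\end{align}
Moreover, $\sigma\geq0$ and $C_R\geq\max\{1,\gamma M\}$.
\end{lemma}

\begin{lemma}\label{write}
The writing cost satisfies
\begin{align}
C_W\geq\frac12\log_2\frac{M}{2[\kappa]^+M+3C_R}-\frac32.
\end{align}
\end{lemma}

\begin{lemma}\label{read}
For every integer $w\geq1$,
\begin{align}
C_R\geq\frac{w}{w+1}\left(1+\frac1{\sigma+3w/\sqrt M}\right).
\end{align}
\end{lemma}

Both $[\kappa]^+$ and $1/M$ are at most $1/\bar M$. Hence, Lemma~\ref{write} gives
\begin{align}
C_R+C_W\geq\frac12\log_2\bar M-\frac32+C_R-\frac12\log_2(2+3C_R)\geq\frac12\log_2\bar M-2,
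\end{align}
where the last step uses $C_R\geq1$. With Lemma~\ref{cut}, this completes the proof of Theorem~\ref{thm1}. Letting $M\to\infty$ and then $w\to\infty$ in Lemma~\ref{read} completes the proof of Theorem~\ref{thm2}.

\section{Discussion and Conclusions}

With single-round reading and arbitrarily long submodels, the cost of private FSL is bounded in $M$ exactly when the storage outside the two largest databases exceeds the model. For fixed $N$, the cost grows only logarithmically as this threshold is approached. Within the range of \cite{source}, its cost can be reduced by a factor of at least $4-o(1)$ as $M\to\infty$ and then $\sigma\to0$, and the resulting leading term is optimal.

Three questions remain. The upper and lower bounds in Theorem~\ref{thm1} differ by a factor of order $N$. Theorem~\ref{thm2} does not give the optimal constant when $\sigma$ stays away from zero. Finally, Lemma~\ref{mix} enumerates all transcripts, so the required $L$ is far beyond practical sizes. We do not know whether logarithmic cost at the threshold is possible with $L$ polynomial in $M$.

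\appendix

\section{Proof of Lemma~\ref{cut}}

We follow \cite[Thm.~1]{tian} and omit the time indices. Fix a value $q_n$ of $Q_n$ with positive probability. By privacy, it occurs for every desired index $m$, as part of some vector of queries. The queries are independent of $(S_{1:N},W)$. So, for every $m$, the submodel $W_m$ is determined by $S_{-n}$ and the answer of database $n$ to $q_n$. Therefore $H(W|S_{-n})\leq H(A_n|Q_n=q_n)$, and averaging gives \eqref{cuteq}.

The storage determines $W$, and security gives $ML=H(W|S_1)\leq(1+\sigma)ML$. Thus $\sigma\geq0$. Next, let $n'=1$ if $n\geq2$, and $n'=2$ if $n=1$. Then
\begin{align}
ML=H(W|S_{n'})&\leq\sum_{i\neq n,n'}H(S_i)+H(W|S_{-n})\nonumber\\
&\leq(1+\sigma-\bar\mu(n))ML+H(A_n|Q_n).
\end{align}
So answer $n$ has at least $[\bar\mu(n)-\sigma]^+ML$ symbols, and $C_R\geq\gamma M$. Correctness gives $C_R\geq1$.

\section{Proof of Lemma~\ref{write}}

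Let $r=\lfloor\log_2M\rfloor$ and $T=2^{r+1}$. Write $Y=S_1^{[0:T]}$ and $X^{[t]}=S_{3:N}^{[t]}$. By \eqref{cuteq} with $n=2$, we have $H(W^{[t]}|X^{[t]},Y)\leq C_RL$. Since $Y$ is independent of $W^{[0:T]}$,
\begin{align}\label{slack}
H(X^{[t]}|W^{[t]},Y)=H(X^{[t]}|Y)+H(W^{[t]}|X^{[t]},Y)-ML\leq([\kappa]^+M+C_R)L.
\end{align}

Define $F(t,t')=\sum_{n\geq3}H(S_n^{[t']}|S_n^{[t]})$, so that $F(t-1,t)\leq C_WL$. For $t_0<t_1<t_2$, the chain rule gives
\begin{align}\label{triangle}
F(t_0,t_2)\leq F(t_0,t_1)+F(t_1,t_2)-\sum_{n\geq3}H(S_n^{[t_1]}|S_n^{[t_0]},S_n^{[t_2]}).
\end{align}
Each entropy in \eqref{triangle} concerns a single database. By privacy, it does not depend on the index sequence, so we may choose a different sequence for each interval.

Suppose that $t_1-t_0=t_2-t_1=\tau\leq M$. Let the users update submodels $1,\dotsc,\tau$ once in each half of the interval. Then
\begin{align}
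\tau L&=H(W^{[t_1]}|W^{[t_0]},W^{[t_2]},Y)\nonumber\\
&\leq H(X^{[t_0]},X^{[t_2]}|W^{[t_0]},W^{[t_2]},Y)+H(X^{[t_1]}|X^{[t_0]},X^{[t_2]})+H(W^{[t_1]}|X^{[t_1]},Y)\nonumber\\
&\leq uL+\sum_{n\geq3}H(S_n^{[t_1]}|S_n^{[t_0]},S_n^{[t_2]}),
\end{align}
where $u=2[\kappa]^+M+3C_R\geq3$, and we used \eqref{slack} twice. The subtracted term in \eqref{triangle} is therefore at least $[\tau-u]^+L$.

Apply \eqref{triangle} to all dyadic subintervals of $[0,T]$ of length at least two. This gives
\begin{align}
0\leq F(0,T)\leq TC_WL-\sum_{i=0}^r\frac{T}{2^{i+1}}[2^i-u]^+L.
\end{align}
The terms $u2^{-i}$ with $i\geq\lceil\log_2u\rceil$ sum to at most $2$. Hence,
\begin{align}
2C_W\geq\sum_{i=0}^r[1-u2^{-i}]^+\geq r-\lceil\log_2u\rceil-1\geq\log_2\frac Mu-3.
\end{align}

\section{Proof of Lemma~\ref{read}}

The proof combines the recursion of \cite{sun} with auxiliary variables of the Gray--Wyner type \cite{gray}. Let $S=S_{1:N}^{[0]}$ and $W=W^{[0]}$, and let $Q$ and $A$ be the queries and answers at time $1$. All auxiliary variables are finite. They are jointly distributed with $S$, and together with $S$ they are independent of $Q$. For such a variable $V$, define
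\begin{align}
\Sigma(V)=\sum_nH(S_n|V),\qquad\mathcal{D}(V)=\sum_nH(A_n|V,Q)=\sum_nH(A_n|V,Q_n).
\end{align}
By privacy, $\mathcal{D}(V)$ does not depend on the desired index.

\emph{A chain of auxiliary variables:} Let $J=\lceil\sqrt M\rceil$, $\lambda_i=i/(i+w)$ and $V_0=S_1$. Given $V_{i-1}$, let $m_i$ maximize $H(W_m|V_{i-1})$. For $i<J$, let $V_i=(V_{i-1},W_{m_i},Y_i)$, where $Y_i$ maximizes
\begin{align}\label{optimal}
H(S|V_i)-\lambda_i\Sigma(V_i).
\end{align}
A finite maximizer exists. For each value of $(V_{i-1},W_{m_i})$, the maximum is the upper concave envelope of a continuous function on a finite-dimensional simplex, and Carath\'eodory's theorem applies. Finally, let $V_J=(V_{J-1},S)$. For $1\leq i\leq J$, put
\begin{align}
x_i=\frac{I(W;V_i|V_{i-1})}{ML},\quad s_i=\frac{\Sigma(V_{i-1})-\Sigma(V_i)}{ML},\quad\delta_i=\frac{\mathcal{D}(V_{i-1})-\mathcal{D}(V_i)}{L}.
\end{align}
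These are nonnegative, with $\sum_ix_i=1$, $\sum_is_i\leq1+\sigma$ and $\sum_i\delta_i\leq C_R$.

\emph{Storage:} Comparing $Y_i$ with a constant in \eqref{optimal} gives $I(S;Y_i|V_{i-1},W_{m_i})\leq\lambda_is_iML$. Since $S$ determines $W$, we get $x_i\leq\lambda_is_i+1/M$ for $i<J$. Also, $x_J\leq s_J$. Therefore,
\begin{align}
\sum_ix_i\left(1+\frac wi\right)\leq1+\sigma+\frac{(J-1)(w+1)}M+\frac wJ\leq1+\sigma+\frac{3w}{\sqrt M}.
\end{align}
By Jensen's inequality,
\begin{align}\label{mean}
\sum_ii\,x_i\geq\frac{w}{\sigma+3w/\sqrt M}.
\end{align}

\emph{Download:} For $1\leq i<J$, the optimality of $Y_i$ implies that every further variable $Y$ satisfies
\begin{align}\label{stable}
I(S;Y|V_i)\geq\lambda_i\sum_nI(S_n;Y|V_i).
\end{align}
This inequality passes to the answers by a standard data processing argument; see \cite{beigi}. Fix a value of $Q$, so that each $A_n$ is a function of $S_n$. Draw $Y$ from the conditional distribution of $V_{i+1}$ given $(A,V_i)$, conditionally independently of $S$. Then $I(S;Y|V_i)=I(A;V_{i+1}|V_i)$ and $I(S_n;Y|V_i)\geq I(A_n;V_{i+1}|V_i)$. Applying \eqref{stable} and averaging over $Q$ gives, for every desired index,
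\begin{align}\label{answers}
I(A;V_{i+1}|V_i,Q)\geq\lambda_i\delta_{i+1}L.
\end{align}

Now let the desired index be $m_i$, for $1\leq i\leq J$. Both $(A,Q)$ and $V_i$ determine $W_{m_i}$. Hence,
\begin{align}
\mathcal{D}(V_{i-1})\geq H(A|V_{i-1},Q)&\geq H(W_{m_i}|V_{i-1})+H(A|V_i,Q)\nonumber\\
&\geq L\sum_{j\geq i}x_j+L\sum_{j>i}\lambda_{j-1}\delta_j,
\end{align}
by the choice of $m_i$, the chain rule and \eqref{answers}. The left side equals $L\sum_{j\geq i}\delta_j$, so
\begin{align}\label{recursion}
\delta_i+\sum_{j>i}(1-\lambda_{j-1})\delta_j\geq\sum_{j\geq i}x_j.
\end{align}

Add these inequalities with weight $1$ for $i=1$ and weight $1/(w+1)$ for $i\geq2$. The first $j$ weights sum to $(w+j)/(w+1)$, and $1-\lambda_{j-1}=w/(w+j-1)$. Thus, every $\delta_j$ receives coefficient $1$, and
\begin{align}
C_R\geq\sum_j\delta_j\geq\sum_jx_j\frac{w+j}{w+1}.
\end{align}
Substituting \eqref{mean} proves the lemma.

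\end{document}
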